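\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}

\title{\bf Limits on the Capacity of Phase-Cohesive\\ Oscillatory Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillator networks store patterns as phase-locked configurations. Guo et al.\ showed that a honeycomb network of $n$ Kuramoto oscillators stores $3^{(n-1)/4}$ patterns, which is growth with base $1.316$, and asked how many any network can store. Their memories are phase-cohesive: adjacent phases differ by at most $\pi/2$. In this paper we bound the number of phase-cohesive phase-locked configurations of connected undirected networks with arbitrary positive weights and natural frequencies. This number is less than $2.431^n$ on every graph, whereas the Baillieul--Byrnes bound has base $4$. It is at most $2^{n-1}$ on bipartite graphs, and at most $2^{n+o(n)}$ when the minimum degree tends to infinity. In these two classes the base $2$ is exact. The configurations that attain it have phase differences equal to $\pi/2$, and they are exponentially stable once an arbitrarily small second harmonic is added to the coupling. When all differences are strictly below $\pi/2$, planar graphs admit fewer than $1.913^n$ configurations. For pure sine coupling we construct weighted networks whose stable phase-cohesive configurations grow with base $7^{1/5}>1.475$. Finally, for unweighted networks of identical Kuramoto oscillators in which every edge has an endpoint of degree two, the best base for all stable configurations lies between $1.414$ and $1.59$.
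\end{abstract}

\section{Introduction}

Coupled oscillators are a candidate substrate for low-power computing, and associative memory is one of their oldest applications. Following Hopfield \cite{Hopfield}, each stored pattern is represented by an attractor, and recall is convergence to that attractor. Every oscillator costs area and power, so a basic design question is how many attractors $n$ oscillators can support.

Guo et al.\ \cite{Guo} showed that the answer is at least exponential for the Kuramoto model. Their honeycomb network is a chain of cycles, each of which holds an independent winding number. With pentagons it has $3^{(n-1)/4}$ stable phase-locked configurations, or about $0.396$ bits per oscillator. They left open the largest capacity that is possible with a given number of nodes.

In this paper we ask how far a better topology, better weights or better natural frequencies can take this storage mechanism. The memories of \cite{Guo} are phase-cohesive, which is what allows them to be identified by their winding numbers. A graph can have far more independent cycles than nodes, so counting cycles gives no limit on the number of bits per oscillator. We show that the limit is at most $41/32$ bits on every graph, and at most one bit, asymptotically, on several broad classes of graphs.

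\medskip\noindent\textbf{Related work.}
Hebbian oscillator memories with a second harmonic were studied in \cite{Nishikawa}. The honeycomb of \cite{Guo} is analyzed further in \cite{Ogranovich}, with the same growth rate. Two kinds of upper bound are known. The first is algebraic. Baillieul and Byrnes \cite{BB} bound the number of nondegenerate phase-locked configurations by $\binom{2n-2}{n-1}$, and there are refinements for particular graphs \cite{Chen}. For general graphs we know of no exponentially smaller bound in terms of $n$ alone, even for phase-cohesive configurations.

The second kind uses winding numbers \cite{Delabays,Manik,Ferguson,Jafarpour}. A winding vector carries at most one phase-cohesive solution, and one multiplies the ranges of the winding numbers over a cycle basis. This product is exact for the honeycomb. However, it is at least $3^{m-n+1}$ on a graph with $m$ edges and girth at least five, so it can be superexponential in $n$. On planar graphs, with differences strictly below $\pi/2$, the product over the faces \cite{Delabays} has base $3^{2/3}\approx2.080$ when all faces are pentagons.

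Our proofs borrow two ideas from other fields. Describing a Lipschitz function with one bit per step goes back to Kolmogorov and Tikhomirov \cite{KT}. Bounding a family by the mean length of a randomized code is the method of Paturi, Pudl\'ak and Zane \cite{PPZ}.

\medskip\noindent\textbf{Contributions.}
First, we encode winding vectors on the nodes of the graph rather than on its cycles. This lowers the base of the general bound from $4$ to $2.431$ for phase-cohesive configurations. Second, we determine the exact base, which is $2$, for bipartite graphs and for graphs whose minimum degree tends to infinity. Here differences equal to $\pi/2$ are allowed. Third, for differences strictly below $\pi/2$, we prove smaller bounds for the two classes singled out in \cite{Guo}: planar graphs, and graphs in which every edge has an endpoint of degree two. Finally, we construct Kuramoto networks with exponentially more stable phase-cohesive configurations than the honeycomb. Table~\ref{tab} collects the results.

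\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} states the problem and reduces it to counting winding vectors. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} gives the constructions. Section~\ref{sec:end} lists what remains open. A lemma on colorings is proved in the appendix.

\section{Problem formulation and background}\label{sec:problem}

Let $\mc G=(\mc V,\mc E)$ be a connected simple graph with $n\ge3$ nodes. Let $a_{ij}=a_{ji}>0$ on its edges and $a_{ij}=0$ elsewhere. We study
\begin{equation}\label{eq:model}
\dot\theta_i=\omega_i+\sum_{j=1}^n a_{ij}\,\Gamma(\theta_j-\theta_i),
\end{equation}
where the natural frequencies $\omega_i$ are arbitrary. The coupling function $\Gamma$ is odd, $2\pi$-periodic, continuously differentiable, and strictly increasing on $[-\pi/2,\pi/2]$. The Kuramoto model is the case $\Gamma=\sin$.

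A configuration is \emph{phase-locked} if all the $\dot\theta_i$ are equal. Configurations that differ by a common rotation are identified, and stability is understood modulo rotation. Following \cite{Guo}, a network that stores $p$ patterns has capacity $p/n$. A count of the form $b^{\,n+o(n)}$ is said to have \emph{base} $b$, so the number of patterns and the capacity have the same base.

For adjacent nodes let $\Delta_{ij}\in(-\pi,\pi]$ represent $\theta_j-\theta_i$. We call $\theta$ \emph{cohesive} if $|\Delta_{ij}|\le\pi/2$ on every edge, and \emph{strictly cohesive} if all these inequalities are strict. The strict version is the one used in \cite{Guo}. The Jacobian of \eqref{eq:model} is minus the Laplacian with weights $a_{ij}\Gamma'(\Delta_{ij})$. Hence a phase-locked configuration is exponentially stable whenever these weights are positive, and in particular when $\Gamma=\sin$ and $\theta$ is strictly cohesive.

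The \emph{winding number} of a cohesive configuration along a closed walk is the sum of the $\Delta_{ij}$ along the walk, divided by $2\pi$. The \emph{winding vector} is the list of these integers over all closed walks, or equivalently over a cycle basis. Let $W(\mc G)$ be the number of winding vectors of cohesive configurations, phase-locked or not. Let $W^\circ(\mc G)\le W(\mc G)$ be the corresponding number for strictly cohesive configurations. The next fact is standard \cite{Delabays,Jafarpour}, and we include its proof for completeness.

\begin{lemma}[\textbf{One solution per winding vector}]\label{lem:unique}
The network \eqref{eq:model} has at most $W(\mc G)$ cohesive, and at most $W^\circ(\mc G)$ strictly cohesive, phase-locked configurations.
\end{lemma}

\begin{proof}
Let $\theta,\theta'$ be cohesive and phase-locked, with the same winding vector. Then $\Delta'_{ij}-\Delta_{ij}=\phi_j-\phi_i$ for some $\phi\in\R^n$. Both configurations rotate at the mean of the $\omega_i$, so $\sum_ja_{ij}(\Gamma(\Delta'_{ij})-\Gamma(\Delta_{ij}))=0$ for every $i$. Multiplying by $\phi_i$ and summing gives
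\[
\sum_{\{i,j\}\in\mc E}a_{ij}\bigl(\Gamma(\Delta'_{ij})-\Gamma(\Delta_{ij})\bigr)\bigl(\Delta'_{ij}-\Delta_{ij}\bigr)=0 .
\]
Since $\Gamma$ is strictly increasing on $[-\pi/2,\pi/2]$, we get $\Delta'=\Delta$.
\end{proof}

Thus every bound on $W$ or $W^\circ$ holds simultaneously for all weights, natural frequencies and coupling functions.

\begin{remark}[\textbf{Role of cohesiveness}]
Some restriction is needed for any finite bound, because a Kuramoto network can have a continuum of stable equilibria \cite{Sclosa}. Except in Theorem~\ref{thm:threads}, we make no claim about stable configurations that are not cohesive.
\end{remark}

\section{Upper bounds on the capacity}\label{sec:upper}

We first replace phases by quadrants. A \emph{labeling} is a map $h:\mc V\to\Z_4$ such that $h_j-h_i\ne2$ on every edge. Let $d_{ij}\in\{-1,0,1\}$ represent $h_j-h_i$. The winding number of $h$ along a closed walk is one quarter of the sum of the $d_{ij}$.

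If $\theta$ is cohesive, then $h_i=\lfloor2\theta_i/\pi\rfloor \bmod 4$ is a labeling with the same winding vector. Indeed, lift the phases to $\R$ along a closed walk with winding number $w$. The quantity $2\theta/\pi$ changes by at most $1$ in each step and by $4w$ in total, and so does its integer part. It therefore suffices to count the winding vectors of labelings.

A label costs two bits, and we aim to record only one. A \emph{block} is a set $\{k,k+1\}\subset\Z_4$. Given a block $B_i$ for each node, call an edge $\{i,j\}$ \emph{ambiguous} if $B_i\cap B_j=\emptyset$. The \emph{ambiguous graph} consists of the ambiguous edges and their endpoints.

\begin{lemma}[\textbf{Decoding from blocks}]\label{lem:blocks}
Let $h,h'$ be labelings with $h_i,h'_i\in B_i$ for all $i$. If $h$ and $h'$ agree at one node of each component of the ambiguous graph, then they have the same winding vector. In particular, if there are $c$ such components, the blocks are compatible with at most $2^c$ winding vectors.
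\end{lemma}

\begin{proof}
Write $B_i=\{k_i,k_i+1\}$, $h_i=k_i+s_i$ and $h'_i=k_i+s'_i$, with $s_i,s_i'\in\{0,1\}$. On an ambiguous edge we have $k_j=k_i+2$, which forces $s_j\ne s_i$ and $s'_j\ne s'_i$. Hence $s=s'$ on the whole ambiguous graph.

On any other edge, $k_j-k_i$ is represented by some $\kappa\in\{-1,0,1\}$. The integers $d_{ij}$ and $\kappa+s_j-s_i$ are congruent modulo $4$ and differ by at most $3$, so they are equal. The same holds for $h'$. On edges of both kinds, therefore,
\[
d_{ij}-d'_{ij}=(s_j-s'_j)-(s_i-s'_i),
\]
and the right side sums to zero along every closed walk.
\end{proof}

There are two partitions of $\Z_4$ into blocks,
\[
\mc P_0=\{\{0,1\},\{2,3\}\},\qquad \mc P_1=\{\{1,2\},\{3,0\}\},
\]
and every block of $\mc P_0$ meets every block of $\mc P_1$.

\begin{theorem}[\textbf{Bipartite networks}]\label{thm:bip}
If $\mc G$ is bipartite, then $W(\mc G)\le2^{n-1}$.
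\end{theorem}

\begin{proof}
Record the block that contains $h_i$, using $\mc P_0$ on one side of the graph and $\mc P_1$ on the other. No edge is ambiguous, so these $n$ bits determine the winding vector. Adding $2$ to all labels flips every bit and preserves the winding vector, so one bit may be fixed.
\end{proof}

Odd cycles prevent the partitions from alternating. We show next that if they are chosen at random, then the ambiguous graph has few components on average, however many edges $\mc G$ has.

\begin{theorem}[\textbf{Arbitrary networks}]\label{thm:general}
Every connected graph satisfies $W(\mc G)\le2^{41n/32}<2.431^n$.
\end{theorem}

\begin{proof}
Let $\mc H$ contain one labeling for each of the $W(\mc G)$ winding vectors. Draw $\tau\in\{0,1\}^{\mc V}$ uniformly at random. For $h\in\mc H$, let $B_i$ be the block of $\mc P_{\tau_i}$ that contains $h_i$, and let $c(h,\tau)$ be the number of components of the ambiguous graph. For fixed $\tau$ there are $2^n$ choices of blocks, so Lemma~\ref{lem:blocks} gives $\sum_{h\in\mc H}2^{-c(h,\tau)}\le2^n$. By Jensen's inequality,
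\[
\sum_{h\in\mc H}2^{-\E\,c(h,\tau)}\le2^n .
\]
It remains to prove that $\E\,c(h,\tau)\le9n/32$ for each fixed $h$.

Draw an arc $i\to j$ on each edge with $d_{ij}=1$. Let $u_i$ and $v_i$ be the out-degree and in-degree of node $i$. Call $i$ \emph{high} if $B_i=\{h_i-1,h_i\}$ and \emph{low} if $B_i=\{h_i,h_i+1\}$. The nodes are high independently, each with probability $1/2$. The ambiguous edges are exactly the arcs from a high node to a low node.

Let $g_i$ be the degree of $i$ in the ambiguous graph. In a component with $e$ edges,
\[
\sum_{i\to j}g_ig_j\le\Bigl(\sum_{i\text{ high}}g_i\Bigr)\Bigl(\sum_{j\text{ low}}g_j\Bigr)=e^2 .
\]
By the Cauchy--Schwarz inequality, the sum of $1/(g_ig_j)$ over the edges of the component is then at least $1$. (This is a known bound on the Randi\'c index $R_{-1}$; see \cite{Cavers}.) Consequently
\begin{equation}\label{eq:randic}
c(h,\tau)\le\sum_{i\to j\text{ ambiguous}}\frac1{g_ig_j}.
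\end{equation}

Condition on the event that a given arc $i\to j$ is ambiguous, which has probability $1/4$. Then $g_i-1$ counts the low nodes among the other $u_i-1$ out-neighbors of $i$, and $g_j-1$ counts the high nodes among the other $v_j-1$ in-neighbors of $j$. The first set has label $h_j$ and the second has label $h_i$. The sets are thus disjoint, and the two counts are independent. If $Z$ is binomial with parameters $u-1$ and $1/2$, then $\E[1/(1+Z)]=2(1-2^{-u})/u$. Hence \eqref{eq:randic} yields
\[
\E\,c(h,\tau)\le\sum_{i\to j}\frac{(1-2^{-u_i})(1-2^{-v_j})}{u_iv_j}.
\]

For positive integers $u,v$ we have
\[
(1-2^{-u})(1-2^{-v})\le\tfrac9{64}(u+v).
\]
This is clear when $u+v\ge8$. For $u+v=2,\dots,7$, the largest values of the left side are $\frac14,\frac38,\frac9{16},\frac{21}{32},\frac{49}{64},\frac{105}{128}$, and each satisfies the inequality. Therefore
\[
\E\,c(h,\tau)\le\frac9{64}\sum_{i\to j}\Bigl(\frac1{u_i}+\frac1{v_j}\Bigr)\le\frac9{64}\cdot2n .\qedhere
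\]
\end{proof}

The excess over one bit per node disappears when a few nodes can serve as phase references for all the others. Recall that $D\subseteq\mc V$ is \emph{dominating} if every node outside $D$ has a neighbor in $D$.

\begin{theorem}[\textbf{Networks with hubs or large degrees}]\label{thm:dom}
If $D$ is a dominating set of $\mc G$, then $W(\mc G)\le2^{n+|D|-2}$. In particular, if $\mc G$ has minimum degree $\delta\ge2$, then
\[
\log_2W(\mc G)\le\Bigl(1+\frac{1+\ln(\delta+1)}{\delta+1}\Bigr)n .
\]
\end{theorem}

\begin{proof}
Assign to each node outside $D$ one of its neighbors in $D$. Fix the labels on $D$. Up to a common shift, there are at most $4^{|D|-1}$ ways to do so. For $i\notin D$, let $k_i$ be the label of its assigned neighbor, and write $h_i=k_i+x_i$ with $x_i\in\{-1,0,1\}$.

Let $H$ be the graph on $\mc V\setminus D$ whose edges are the edges $\{i,j\}$ of $\mc G$ with $k_j=k_i+2$. It is bipartite, since each edge joins a node with $k\in\{0,1\}$ to a node with $k\in\{2,3\}$. Because $h$ is a labeling, $x$ is a proper coloring of $H$. Form $\tilde x$ by changing $x_i$ from $-1$ to $0$ whenever all $H$-neighbors of $i$ have color $1$, including when there are none. Then $\tilde x$ is a reduced coloring in the sense of Lemma~\ref{lem:color}. By that lemma, it takes at most $2^{n-|D|}$ values.

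We claim that $\tilde x$ determines the winding vector. Choose the blocks
\[
B_i=\begin{cases}\{h_i,h_i+1\}&\text{if } i\in D\text{ or }x_i=1,\\ \{k_i-1,k_i\}&\text{otherwise.}\end{cases}
\]
They are determined by $\tilde x$, and so are the labels of the nodes in the first case. An ambiguous edge with both endpoints in the second case is an edge of $H$ with no endpoint of color $1$. Neither endpoint was recolored, so both labels are determined by $\tilde x$. Thus every ambiguous edge has an endpoint whose label is known, and the claim follows from Lemma~\ref{lem:blocks}.

We conclude that $W(\mc G)\le4^{|D|-1}2^{n-|D|}$. Finally, a graph with minimum degree $\delta\ge2$ has a dominating set of size at most $n(1+\ln(\delta+1))/(\delta+1)$ \cite[Theorem 1.2.2]{AS}.
\end{proof}

Planar networks are considered in \cite{Guo} because they fit on one chip layer. With strictly cohesive memories, they stay below one bit per oscillator.

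\begin{theorem}[\textbf{Planar networks}]\label{thm:planar}
If $\mc G$ is planar, then $W^\circ(\mc G)\le7^{(n-2)/3}<1.913^n$.
\end{theorem}

\begin{proof}
Embed $\mc G$ in the sphere and orient all face boundaries consistently. The winding numbers of the faces determine the winding vector. The boundary walks have lengths $\ell_f\ge3$, and Euler's formula gives $\sum_f(\ell_f-2)=2n-4$. It thus suffices to bound the number of choices by $\prod_f7^{(\ell_f-2)/6}$.

Call a face a \emph{pentagon} if its boundary is a $5$-cycle. By strict cohesiveness, a face of length $\ell$ has at most $2\lceil\ell/4\rceil-1\le(\ell+1)/2$ possible winding numbers. A face of length at most $5$ that is not a pentagon has winding number zero, since its boundary splits into closed walks of length at most $4$.

If a pentagon has winding number $1$, all five of its increments are positive, because any four sum to less than $2\pi$. Two pentagons that share an edge traverse it in opposite directions. So they cannot both have winding number $1$, and likewise they cannot both have $-1$.

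Call a pentagon \emph{isolated} if it shares no edge with another pentagon. A minimal edge cover of the adjacency graph of the remaining pentagons partitions them into stars, each with $k$ leaves for some $1\le k\le5$. Such a star has at most $3^k+2\cdot2^k$ choices of winding numbers. These counts are $7,17,43,113,307$, and each is at most $7^{(k+1)/2}$. Hence these pentagons contribute at most $\sqrt7$ each.

An isolated pentagon contributes $3=\sqrt7\,\rho^5$, where $\rho=(9/7)^{1/10}$. Pass one factor $\rho$ across each of its edges. A face of length $\ell$ that is not a pentagon receives at most $\rho^\ell$. Its total is at most $\rho^\ell\le7^{(\ell-2)/6}$ for $\ell\le5$, and at most $3\rho^6<3.49<7^{2/3}$ for $\ell=6$. For $\ell\ge7$ it is at most
\[
\tfrac{\ell+1}2\,\rho^\ell\le7^{(\ell-2)/6}.
\]
The last inequality follows by induction from $4\rho^7<4.77<7^{5/6}$ and $9\rho/8<7^{1/6}$.
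\end{proof}

Our last bound also covers all stable configurations. It is proved in the appendix of \cite{Guo} that, for an unweighted network of identical Kuramoto oscillators in which every edge has an endpoint of degree two, every stable phase-locked configuration is strictly cohesive.

\begin{theorem}[\textbf{Networks with a degree-two node on every edge}]\label{thm:threads}
If every edge of $\mc G$ has an endpoint of degree two, then $W^\circ(\mc G)\le1.59^{\,n-1}$. If moreover $\Gamma=\sin$, the weights are equal and the natural frequencies are equal, then the network has at most $1.59^{\,n-1}$ stable phase-locked configurations in total.
\end{theorem}

\begin{proof}
Let $R$ be the set of nodes whose degree is not two, or a single node if $\mc G$ is a cycle. Fix $r\in R$. The edges split into \emph{threads}, that is, paths or cycles with their ends in $R$ and their interior outside $R$. The threads form a connected multigraph on $R$. Each thread $e$ has length $\ell_e\ge2$, and we set $q_e=\lceil\ell_e/2\rceil$.

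Choose $\gamma<\pi/2$ so that each of the finitely many strictly cohesive winding vectors is realized with $|\Delta_{ij}|\le\gamma$. For such a realization $\theta$, let $t_e$ be the sum of the increments along an oriented thread $e$ from $i$ to $j$. Consider the vectors $\phi\in\R^R$ with $\phi_r=0$ for which
\[
t'_e:=t_e+\phi_j-\phi_i\in[-\gamma\ell_e,\gamma\ell_e]\quad\text{for all }e .
\]
They form a nonempty compact set, and we take one that maximizes $\sum_i\phi_i$. Every node of $R$ is then reachable from $r$ along oriented threads with $t'_e=\gamma\ell_e$. Otherwise we could increase $\phi$ on the unreachable nodes. Let $T$ be a spanning tree of such threads, directed away from $r$.

The tree $T$ determines $\theta_i+\phi_i-\theta_r$ modulo $2\pi$ for all $i\in R$. For $e\notin T$, the number $t'_e$ therefore lies in a known class modulo $2\pi$. It also lies in an interval shorter than $\pi\ell_e$, so it has at most $q_e$ possible values. The numbers $t'_e$ determine the winding vector. A spanning tree is specified by the parent thread of each node other than $r$, so
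\[
W^\circ(\mc G)\le\sum_T\prod_{e\notin T}q_e\le\prod_eq_e\prod_{i\in R\setminus\{r\}}y_i,\qquad y_i:=\sum_{e\ni i}\frac1{q_e}.
\]

Let $\beta=1.59$. The function $y\,\beta^{-1-y/2}$ is largest at $y=2/\ln\beta$, where it equals $2\exp(-1)/(\beta\ln\beta)<1$. Hence $y_i\le\beta^{1+y_i/2}$. Each thread occurs in at most two of the sums $y_i$, so
\[
W^\circ(\mc G)\le\beta^{|R|-1}\prod_eq_e\,\beta^{1/q_e}.
\]
Now $q_e\beta^{1/q_e}\le\beta^{\ell_e-1}$. For $q_e=1$ this is an equality. For $q_e\ge2$ it follows from $\ell_e\ge2q_e-1$ and $q_e\le\beta^{2q_e-5/2}$, the latter by induction from $\beta^{3/2}>2$. Since $n=|R|+\sum_e(\ell_e-1)$, the first claim follows. The second follows from Lemma~\ref{lem:unique} and the result of \cite{Guo} quoted above.
\end{proof}

\section{Networks with larger capacity than the honeycomb}\label{sec:lower}

We first show that the base in Theorems~\ref{thm:bip} and~\ref{thm:dom} cannot be lowered. The example uses balanced configurations, a familiar source of equilibria (see, e.g., \cite{Sclosa}). All oscillators in this section have natural frequency zero.

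\begin{theorem}[\textbf{One bit per oscillator is attained}]\label{thm:sharp}
Let $n$ be divisible by $4$. For every coupling function $\Gamma$ as in Section~\ref{sec:problem}, the unweighted complete bipartite graph $K_{n/2,n/2}$ has at least $2^{n-1}/n$ cohesive phase-locked configurations. They are exponentially stable if $\Gamma'(\pi/2)>0$, for example if $\Gamma(\theta)=\sin\theta-\mu\sin2\theta$ with $0<\mu<1/2$.
\end{theorem}

\begin{proof}
Write $n=4k$. On one side place $k$ nodes at $0$ and $k$ at $\pi$. On the other place $k$ nodes at $\pi/2$ and $k$ at $-\pi/2$. Every node sees $k$ differences equal to $\pi/2$ and $k$ equal to $-\pi/2$, so the configuration is a cohesive equilibrium. Only the rotation by $\pi$ identifies two such configurations. Since $\binom{2k}k\ge4^k/(2\sqrt k)$, their number is $\frac12\binom{2k}k^2\ge2^{n-1}/n$.

The Jacobian is $-\Gamma'(\pi/2)$ times the graph Laplacian. In the example, $\Gamma'=z-2\mu(2z^2-1)$ with $z=\cos\theta$. This is concave in $z$ and positive at $z=0$ and $z=1$, so $\Gamma'>0$ on $[-\pi/2,\pi/2]$.
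\end{proof}

For $\Gamma=\sin$ this Jacobian vanishes, and we do not count these configurations as memories. The next theorem provides exponentially stable memories for pure sine coupling.

\begin{theorem}[\textbf{Kuramoto networks beyond the honeycomb}]\label{thm:constr}
Let $\Gamma=\sin$ and $k\ge1$.
\begin{enumerate}
\item[(i)] There is an unweighted planar bipartite network with $n=2k+2$ nodes, in which every edge has an endpoint of degree two, that has at least $(1-o(1))2^k$ strictly cohesive phase-locked configurations as $k\to\infty$.
\item[(ii)] There is a bipartite network with positive weights and $n=5k+10$ nodes that has at least $7^k$ strictly cohesive phase-locked configurations.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Join two hubs by $k$ internally disjoint paths of three edges. Choose $j$ of the paths, where $k/3<j<2k/3$. For $t\in(\pi/2,3\pi/2)$, put the increment $t/3$ on each edge of the chosen paths and $(t-2\pi)/3$ on each edge of the others. This configuration is strictly cohesive, and its interior nodes are at equilibrium. The hubs are at equilibrium when
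\[
j\sin\frac t3-(k-j)\sin\frac{2\pi-t}3=0 .
\]
The left side is negative at $t=\pi/2$ and positive at $t=3\pi/2$, so a solution exists. The signs of the increments identify the chosen paths, and all but $o(2^k)$ subsets have size strictly between $k/3$ and $2k/3$.

(ii) Let $\varepsilon>0$ be small. Take a reference ring $r_0,\dots,r_9$ with the target phases
\[
\psi=\Bigl(0,\ 3\varepsilon,\ \tfrac\pi4,\ \tfrac\pi2,\ \tfrac{3\pi}4,\ \pi,\ \pi+3\varepsilon,\ \tfrac{5\pi}4,\ \tfrac{3\pi}2,\ \tfrac{7\pi}4\Bigr).
\]
Give a ring edge with target increment $\alpha$ the weight $K/\sin\alpha$. Then $\psi$ is a strictly cohesive equilibrium of the ring alone. Attach $k$ copies of a cell with nodes $X,Y,M_1,M_2,M_3$ and the following edges:
\[
\begin{array}{ll}
Xr_0,\ Yr_6&\text{with weight }1,\\
XM_1,\ M_1r_5,\ YM_2,\ M_2r_1&\text{with weight }3\varepsilon,\\
XM_3,\ M_3Y&\text{with weight }2\varepsilon .
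\end{array}
\]
The graph is bipartite, with the nodes $X,Y$ and the odd ring nodes on one side.

First hold the ring at $\psi$ and consider one cell. Write $\theta_X=\varepsilon x$ and $\theta_Y=\pi+3\varepsilon-\varepsilon y$. The two neighbors of $M_1$, $M_2$ and $M_3$ differ from an antipodal pair by $\varepsilon|x|$, $\varepsilon|y|$ and $\varepsilon|x+y-3|$, respectively. When these numbers are nonzero, place each $M_s$ at the midpoint of the shorter arc between its neighbors. It is then at equilibrium, and both of its edge differences are strictly below $\pi/2$.

With this placement the energy $-\sum a_{ij}\cos(\theta_i-\theta_j)$ of the edges of the cell is
\[
U=-\cos\varepsilon x-\cos\varepsilon y-6\varepsilon\sin\tfrac{\varepsilon|x|}2-6\varepsilon\sin\tfrac{\varepsilon|y|}2-4\varepsilon\sin\tfrac{\varepsilon|x+y-3|}2 ,
\]
and every critical point of $U$ is an equilibrium of the cell. As $\varepsilon\to0$, the function $(U+2)/\varepsilon^2$ converges to
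\[
F=\tfrac12(x^2+y^2)-3|x|-3|y|-2|x+y-3|,
\]
locally in $C^2$ away from the lines $x=0$, $y=0$ and $x+y=3$. The seven points
\[
(5,5),\ (5,-1),\ (-1,5),\ (1,1),\ (1,-5),\ (-5,1),\ (-5,-5)
\]
lie off these lines and are critical points of $F$ with identity Hessian. For a small $\varepsilon$, which we now fix, the cell therefore has seven strictly cohesive equilibria. The $k$ cells together have $7^k$.

Now release the ring. Fix $\theta_{r_0}=0$ and omit the equilibrium equation of $r_0$, which follows from the others. Multiply the remaining ring equations by $\eta=1/K$. The resulting system is smooth in $\eta$ and has the above $7^k$ solutions at $\eta=0$. At these solutions its Jacobian is block triangular. Each diagonal block is the negative of a grounded Laplacian with positive weights, and so is invertible. By the implicit function theorem, all $7^k$ solutions persist for large $K$, and they remain distinct and strictly cohesive.
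\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Graphs&Configurations counted&Attained&Upper bound\\
\midrule
All&cohesive&$2$&$2.431$\\
Bipartite&cohesive&$2$&$2$\\
Minimum degree $\to\infty$&cohesive&$2$&$2$\\
\midrule
All&strictly cohesive&$1.475$&$2.431$\\
Bipartite&strictly cohesive&$1.475$&$2$\\
Planar&strictly cohesive&$1.414$&$1.913$\\
Degree-two node on every edge$^*$&all stable&$1.414$&$1.59$\\
\midrule
Pentagonal honeycomb$^*$ \cite{Guo}&all stable&$3^{1/4}$&$3^{1/4}\approx1.316$\\
\bottomrule
\end{tabular}
\caption{Base of the number of phase-locked configurations for $\Gamma=\sin$. Rows marked $*$ assume equal weights and equal natural frequencies. The examples in the first three rows become exponentially stable when a small second harmonic is added. The other examples are exponentially stable as they stand.}
\label{tab}
\end{table}

\section{Conclusions and future work}\label{sec:end}

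We have shown that phase-cohesive memory holds at most $41/32$ bits per oscillator, for any connected undirected topology, positive weights and natural frequencies. On bipartite graphs, and on graphs whose minimum degree tends to infinity, the limit is one bit per oscillator. This limit is attained asymptotically by exponentially stable configurations, with a coupling function arbitrarily close to the sine.

Two questions remain open. We conjecture that $W(\mc G)\le2^{n-1}$ for every connected graph. Theorems~\ref{thm:bip} and~\ref{thm:dom} prove this for bipartite graphs and for graphs with a node adjacent to all others, but we have no proof in general. Also, for pure sine coupling, the exact base for strictly cohesive configurations is not determined in any of the classes of graphs studied here.

\appendix
\section{Counting reduced colorings}

A proper coloring with colors $-1,0,1$ is \emph{reduced} if every node of color $-1$ has a neighbor of color $0$.

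\begin{lemma}\label{lem:color}
A bipartite graph with $N$ nodes has at most $2^N$ reduced colorings.
\end{lemma}

\begin{proof}
The count is multiplicative over components, and a single node has two reduced colorings. So assume that the graph is connected and $N\ge2$. Let $P$ be its number of proper $3$-colorings. The six permutations of the colors act freely on these colorings.

Regard the colors as elements of $\Z_3$, and orient each edge in the direction in which the color increases by $1$. Call a coloring \emph{ordinary} if this orientation has both a source and a sink. A permutation of the colors preserves or reverses the whole orientation, so it preserves this property. A source of color $a$ has only neighbors of color $a+1$, and a sink of color $b$ has only neighbors of color $b-1$. One permutation sends $(a,a+1)$ to $(-1,1)$, and a different one sends $(b,b-1)$ to $(-1,1)$. Both produce colorings that are not reduced. Thus at most two thirds of the ordinary colorings are reduced. We distinguish three cases.

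\emph{The graph has $N-1$ edges.} It is a tree, so all $P=3\cdot2^{N-1}$ colorings are ordinary, and at most $2^N$ are reduced.

\emph{The graph has $N$ edges.} It has one cycle, of even length $\ell\ge4$, so $P=(2^\ell+2)2^{N-\ell}\le\frac98\,2^N$. An orientation without a source has all in-degrees equal to one. The cycle is then directed and all other edges point away from it, so there are two such orientations. Likewise there are two without a sink. An orientation comes from at most three colorings, so at most $12$ colorings are not ordinary. Since $N\ge4$, the number of reduced colorings is at most
\[
\tfrac23P+\tfrac13\cdot12\le\tfrac34\,2^N+4\le2^N .
\]

\emph{The graph has more than $N$ edges.} We show that $P\le2^N$. Deleting edges cannot decrease $P$, and deleting a leaf halves it. We may therefore assume that the graph is connected, has $N+1$ edges and has no leaf. There are two possibilities.

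If the graph consists of two cycles that share a node or are joined by a path, then closing each cycle retains at most $3/4$ of the colorings of a spanning tree. Hence $P\le(3/4)^2\cdot3\cdot2^{N-1}<2^N$.

Otherwise it consists of two nodes joined by three internally disjoint paths. Their lengths $\ell_1,\ell_2,\ell_3$ have the same parity, at most one of them equals $1$, and $N=\ell_1+\ell_2+\ell_3-1$. Put $z_s=(-1/2)^{\ell_s}$. With its end colors prescribed, path $s$ has $2^{\ell_s}(1+2z_s)/3$ colorings if they are equal and $2^{\ell_s}(1-z_s)/3$ if they differ. Therefore
\[
\frac P{2^N}=\frac29\prod_s(1+2z_s)+\frac49\prod_s(1-z_s)=\frac23+\frac43\bigl(z_1z_2+z_1z_3+z_2z_3+z_1z_2z_3\bigr).
\]
The last bracket is at most $13/64$ for even lengths and at most $9/64$ for odd lengths. Thus $P\le\frac{15}{16}\,2^N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci.}, 79:2554--2558, 1982.

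\bibitem{Guo} T.~Guo, A.~Ogranovich, A.~R. Venkatakrishnan, M.~R. Shapiro, F.~Bullo, and F.~Pasqualetti. Oscillatory associative memory with exponential capacity. arXiv:2504.03102, 2025.

\bibitem{Nishikawa} T.~Nishikawa, Y.-C. Lai, and F.~C. Hoppensteadt. Capacity of oscillatory associative-memory networks with error-free retrieval. \emph{Phys. Rev. Lett.}, 92:108101, 2004.

\bibitem{Ogranovich} A.~Ogranovich, T.~Guo, A.~R. Venkatakrishnan, M.~Shapiro, F.~Bullo, and F.~Pasqualetti. Oscillator-based associative memory with exponential capacity: Theory, algorithms, and hardware implementation. arXiv:2604.01469, 2026.

\bibitem{BB} J.~Baillieul and C.~I. Byrnes. Geometric critical point analysis of lossless power system models. \emph{IEEE Trans. Circuits Syst.}, 29:724--737, 1982.

\bibitem{Chen} T.~Chen, R.~Davis, and D.~Mehta. Counting equilibria of the Kuramoto model using birationally invariant intersection index. \emph{SIAM J. Appl. Algebra Geom.}, 2:489--507, 2018.

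\bibitem{Delabays} R.~Delabays, T.~Coletta, and P.~Jacquod. Multistability of phase-locking in equal-frequency Kuramoto models on planar graphs. \emph{J. Math. Phys.}, 58:032703, 2017.

\bibitem{Manik} D.~Manik, M.~Timme, and D.~Witthaut. Cycle flows and multistability in oscillatory networks. \emph{Chaos}, 27:083123, 2017.

\bibitem{Ferguson} T.~Ferguson. Topological states in the Kuramoto model. arXiv:1704.02294, 2017.

\bibitem{Jafarpour} S.~Jafarpour, E.~Y. Huang, K.~D. Smith, and F.~Bullo. Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation. \emph{SIAM Rev.}, 64:59--104, 2022.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak, and F.~Zane. Satisfiability coding lemma. \emph{Chicago J. Theoret. Comput. Sci.}, 1999.

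\bibitem{Sclosa} D.~Sclosa. Kuramoto networks with infinitely many stable equilibria. \emph{SIAM J. Appl. Dyn. Syst.}, 22:3267--3283, 2023.

\bibitem{Cavers} M.~Cavers, S.~Fallat, and S.~Kirkland. On the normalized Laplacian energy and general Randi\'c index $R_{-1}$ of graphs. \emph{Linear Algebra Appl.}, 433:172--190, 2010.

\bibitem{AS} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\end{thebibliography}
\end{document}
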